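\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\norm#1{\left\| #1 \right\|}
\def\st{\mathrm{st}}
\def\err{\mathrm{err}}

\begin{document}

\title{A Note on the Worst-Case Rate of\\ Preconditioning by Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} proved that the conjugate gradient, preconditioned by a
spanning tree $T$, solves a Laplacian system in $O(\st_T(G)^{1/3}\ln(1/\epsilon))$ iterations.
We determine the worst-case number of iterations to within one, as a function of
$\epsilon$ and of the total stretch $\sigma$ of the edges outside the tree.
It is at most $\lceil(\frac{\sigma}{2}\ln^2(2/\epsilon))^{1/3}+\ln(2/\epsilon)\rceil$.
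We also gain polynomial factors in two settings: a maximum-weight spanning tree needs
$O((mn)^{1/4}\ln^{1/2}(1/\epsilon))$ iterations, and every connected simple unweighted graph has a
spanning tree that needs $\widetilde{O}(\sqrt{n}\ln(1/\epsilon))$.
On some weighted graphs every spanning tree needs $\Omega(m^{1/3}\ln^{2/3}(1/\epsilon))$
iterations, for $\epsilon$ between $\exp(-m)$ and a small constant.
All results assume exact arithmetic and trees that keep the weights of the graph.
\end{abstract}

\section{Introduction}\label{sec:intro}

Accounts of preconditioning by subgraphs may be found in~\cite{Bern,ST}.

Let $G=(V,E,w)$ be a connected graph with $n$ vertices, $m$ edges and positive weights.
Parallel edges are allowed unless we call $G$ simple.
The Laplacian of $G$ is the symmetric matrix for which
\[
x^{T}L_Gx=\sum_{(u,v)\in E}w(u,v)\,(x(u)-x(v))^2 .
\]
The edges of a spanning tree $T$ will always carry their weights from $G$.
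The \emph{stretch}~\cite{AKPW} of an edge $e$ is $\st_T(e)=\sum_f w(e)/w(f)$, where $f$ runs over
the path in $T$ between the ends of $e$, and $\st_T(G)=\sum_{e\in E}\st_T(e)$.
Abraham and Neiman~\cite{AN} find a tree of stretch $O(m\log n\log\log n)$ in time
$\widetilde{O}(m)$, where $\widetilde{O}$ hides powers of $\log n$.
Hajiaghayi~\cite{Haj} has recently obtained stretch $O(m\log n)$ in polynomial time.

We will also use higher-order versions of the stretch.
Write $w(T)$ for the product of the weights in $T$, and set
\[
\sigma_k\defeq\sum_{T':\,|T'\setminus T|=k}\frac{w(T')}{w(T)},
\]
where $T'$ runs over the spanning trees of $G$.
Exchanging a tree edge $f$ for an edge $e$ multiplies $w(T)$ by $w(e)/w(f)$.
So $\sigma_1=\st_T(G)-(n-1)$ is the total stretch of the edges outside $T$.

Let $x_k$ be the $k$th iterate of the preconditioned conjugate gradient (PCG) for $L_Gx=b$,
started at zero, preconditioned by $L_T$, and run in exact arithmetic.
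With $\norm{x}_{L_G}=\sqrt{x^TL_Gx}$ and $\dagger$ denoting the pseudo-inverse, define
\[
\err_k\defeq\max_{b}\ \frac{\|x_k-L_G^{\dagger}b\|_{L_G}}{\|L_G^{\dagger}b\|_{L_G}},
\]
the maximum being over nonzero $b$ in the range of $L_G$.
For $0<\epsilon\le 1/2$, the number of iterations that $T$ \emph{needs} is the least $k$ with
$\err_k\le\epsilon$.
This number is at most $n-1$, and an iteration takes time $O(m)$.

Vaidya introduced maximum-weight spanning trees as preconditioners (see~\cite{Bern}), and
Boman and Hendrickson~\cite{BH} introduced low-stretch trees.
Spielman and Woo~\cite{SW} identified the stretch with the trace of $L_GL_T^\dagger$.
Together with an estimate of Axelsson and Lindskog~\cite{AL}, this gave them the bound
$O(\st_T(G)^{1/3}\ln(1/\epsilon))$.
As far as we know, later work has improved this bound only by lowering the stretch.
Recursive solvers run in nearly linear time~\cite{ST,JS}, and we do not compete with them.
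Our question is how fast PCG converges with one fixed tree.

\section{Preconditioning}\label{sec:precon}

We state four upper bounds and then prove them.
Let $C_k$ be the Chebyshev polynomial, defined by $C_k(\cosh x)=\cosh kx$.

\begin{theorem}\label{thm:rate}
For every connected graph $G$, every spanning tree $T$ and every $k\ge1$,
\[
\err_k\le\frac{1}{C_k(1+k/\sigma_1)}
\qquad\text{and}\qquad
\err_k\le\frac{1}{C_k\bigl(1+\frac12\sigma_k^{-1/k}\bigr)} .
\]
A bound is read as $0$ if the $\sigma$ in it vanishes.
\end{theorem}

\begin{corollary}\label{cor:time}
A spanning tree $T$ needs at most
\[
\left\lceil\left(\frac{\sigma_1\ln^2(2/\epsilon)}{2}\right)^{1/3}+\ln(2/\epsilon)\right\rceil
\]
iterations, and it needs $O(\st_T(G)^{1/3}\ln^{2/3}(1/\epsilon))$ iterations.
\end{corollary}

With the trees of Abraham and Neiman, the running time is therefore
\[
O\bigl(m^{4/3}(\log n\log\log n)^{1/3}\ln^{2/3}(1/\epsilon)\bigr).
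\]
The exponent $2/3$ alone can also be reached by retuning the eigenvalue threshold in~\cite{SW},
with a leading term $3/2$ times ours.
Theorem~\ref{thm:rate} is more precise: we show in Section~\ref{sec:lower} that, for all $\sigma_1$
and $\epsilon$, its first bound exceeds the worst case by at most one iteration.

Further progress must then use more than the stretch.
A maximum-weight spanning tree can have stretch of order $mn$, in which case the bound
of~\cite{SW} is $O((mn)^{1/3}\ln(1/\epsilon))$.
The second bound of Theorem~\ref{thm:rate} lowers both exponents.

\begin{theorem}\label{thm:mst}
Let $T$ be a maximum-weight spanning tree of $G$, let $0\le p\le1$, and let
$s_p=\sum_{e\in E}\st_T(e)^p$.
Then $T$ needs at most
\[
\left\lceil\bigl(18\,n^{1-p}s_p\ln^2(2/\epsilon)\bigr)^{1/(4-p)}\right\rceil
\]
iterations.
In particular, it needs $O((mn)^{1/4}\ln^{1/2}(1/\epsilon))$ iterations.
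\end{theorem}

In an unweighted graph every tree has stretch at least $m$, so Corollary~\ref{cor:time} cannot go
below order $n^{2/3}$ when the graph is dense.
A suitably chosen tree does better.

\begin{theorem}\label{thm:dense}
Given a connected simple unweighted graph, one can find in time $\widetilde{O}(m)$ a spanning tree
that needs $O(\sqrt{n}\,(\log n\log\log n+\ln(1/\epsilon)))$ iterations.
\end{theorem}

For $m$ of order $n^2$, this reduces the exponent of $m$ in the running time from $4/3$ to $5/4$.
Our convention on weights matters here.
If the tree may be reweighted, then sparsifying $G$ first already reduces the trace to
$\widetilde{O}(n)$, as noted in~\cite{JS}.

The main work is an inequality about interpolation.
For a set $\Lambda=\{\lambda_0,\dots,\lambda_k\}$ of distinct positive numbers, let
\[
D(\Lambda)\defeq\sum_{j=0}^{k}\prod_{l\ne j}\frac{\lambda_l}{|\lambda_l-\lambda_j|}.
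\]
If the $\lambda_j$ are increasing, Lagrange's formula gives $D(\Lambda)=P(0)$, where $P$ is the
polynomial of degree $k$ with $P(\lambda_j)=(-1)^j$.

\begin{lemma}\label{lem:key}
Let $1\le\lambda_0<\dots<\lambda_k$, and let
\[
\gamma=\min\Bigl\{\frac1{2k}\sum_{j=1}^k(\lambda_j-1),\ \prod_{j=1}^k(\lambda_j-1)^{1/k}\Bigr\}.
\]
Then $D(\Lambda)\ge C_k(1+1/(2\gamma))$.
\end{lemma}

Other estimates for the conjugate gradient in terms of traces and determinants are given by
Axelsson and Kaporin~\cite{AK}, and asymptotic estimates in terms of the eigenvalue distribution by
Beckermann and Kuijlaars~\cite{BK}.
The mirror-symmetric Jacobi matrix in our proof is a classical construction; see de Boor and
Golub~\cite{dBG}.

\begin{proof}
Put $\theta_{\pm j}=\pm\sqrt{\lambda_j-\lambda_0}$ and
$\omega(\theta)=\prod_{j=-k}^k(\theta-\theta_j)$.
Let $\mu$ be the probability measure whose mass $\mu_j$ at $\theta_j$ is proportional to
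$1/|\omega'(\theta_j)|$, and let $q_0,\dots,q_{2k}$ be its orthonormal polynomials.
Since $\mu$ is symmetric about $0$, its Jacobi matrix $J$ has zero diagonal.
Call the off-diagonal entries $c_1,\dots,c_{2k}>0$.
The unit eigenvector of $J$ for the eigenvalue $\theta_j$ is
$\sqrt{\mu_j}\,(q_0(\theta_j),\dots,q_{2k}(\theta_j))$.

The polynomial $Q(\theta)=P(\lambda_0+\theta^2)$ takes the value $(-1)^j$ at $\theta_j$.
The numbers $\omega'(\theta_j)$ also alternate in sign, and
$\sum_jr(\theta_j)/\omega'(\theta_j)=0$ for every polynomial $r$ of degree less than $2k$.
So $Q$ is orthogonal to all such $r$.
As $Q$ has norm one, $Q=\pm q_{2k}$.
It follows that the first and last entries of each eigenvector of $J$ have the same absolute value.
A Jacobi matrix is determined by its eigenvalues and the squares of the first entries of its unit
eigenvectors.
Hence $J$ is unchanged when its rows and columns are reversed:
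\begin{equation}\label{eq:mirror}
c_i=c_{2k+1-i}.
\end{equation}

Call a set $M$ of integers \emph{separated} if no two of its elements are consecutive, and write
$c(M)=\prod_{i\in M}c_i^2$.
The characteristic polynomials $\chi_i$ of the leading $i\times i$ blocks of $J$ satisfy
$\chi_{i+1}=\theta\chi_i-c_i^2\chi_{i-1}$, so
\begin{equation}\label{eq:match}
\chi_i(\theta)=\sum_{\substack{M\subseteq\{1,\dots,i-1\}\\ \text{separated}}}
(-1)^{|M|}c(M)\,\theta^{\,i-2|M|}.
\end{equation}
Let $g$ be the geometric mean of $c_1^2,\dots,c_{2k}^2$.
Comparing the coefficients of $\theta^{2k-1}$ and of $\theta$ in $\chi_{2k+1}=\omega$ gives
\[
\sum_{j=1}^k\theta_j^2=\sum_{i=1}^{2k}c_i^2\ge2kg
\qquad\text{and}\qquad
\prod_{j=1}^k\theta_j^2\ge c(\{1,3,\dots,2k-1\})=g^k,
\]
where the last equality uses~\eqref{eq:mirror}.
As $\theta_j^2\le\lambda_j-1$, we get $g\le\gamma$.

Next, $q_{2k}=\chi_{2k}/(c_1\cdots c_{2k})=\chi_{2k}/g^k$.
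At $\theta^2=-\lambda_0$, all the terms of $\chi_{2k}$ in~\eqref{eq:match} have the same sign.
Since $\lambda_0\ge1$,
\[
D(\Lambda)=P(0)\ge Z/g^k,
\qquad\text{where}\quad
Z=\sum_{\substack{M\subseteq\{1,\dots,2k-1\}\\ \text{separated}}}c(M).
\]
Let $\mathcal{M}$ be the family of separated subsets of $\{1,\dots,2k\}$ that do not contain both
$1$ and $2k$.
Its members that avoid $2k$ have total weight $Z$.
By~\eqref{eq:mirror}, so do those that avoid $1$.
The family is invariant under cyclic shifts, so every index lies in equally many members of a given
size.
Applying the inequality of arithmetic and geometric means to each size, we find
\[
2Z\ge\sum_{M\in\mathcal{M}}c(M)\ge\sum_{M\in\mathcal{M}}g^{|M|}
=\mathrm{Tr}\,(H^{2k}),
\qquad H=\begin{pmatrix}1&g\\1&0\end{pmatrix}.
\]
The matrix $H^2/g$ has determinant $1$ and trace $2+1/g$, so its $k$th power has trace
$2C_k(1+1/(2g))$.
Thus $D(\Lambda)\ge C_k(1+1/(2g))\ge C_k(1+1/(2\gamma))$.
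\end{proof}

To apply the lemma to graphs, orient the edges and give each tree edge $f=(u,v)$ the coordinate
$z_f=\sqrt{w(f)}\,(x(u)-x(v))$.
Then
\[
x^TL_Tx=\norm{z}^2\qquad\text{and}\qquad x^TL_Gx=\norm{z}^2+\norm{Nz}^2 .
\]
Here $N$ has a row for each edge $e\notin T$, with entry $\pm\sqrt{w(e)/w(f)}$ at each $f$ on the
tree path of $e$ and zeros elsewhere.
This row has squared norm $\st_T(e)$.
The $n-1$ nonzero eigenvalues of $L_GL_T^\dagger$ are those of $I+N^TN$.
We call them the \emph{preconditioned eigenvalues}.
The next lemma is a form of the matrix-tree theorem, and its case $k=1$ is the trace formula
of~\cite{SW}.

\begin{lemma}\label{lem:minors}
For every set $S$ of $k$ edges outside $T$, the corresponding rows $N_S$ of $N$ satisfy
\[
\det(N_SN_S^T)=\sum_{T':\,T'\setminus T=S}w(T')/w(T).
\]
Hence $\sigma_k$ is the $k$th elementary symmetric function of the eigenvalues of $N^TN$.
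\end{lemma}

\begin{proof}
Take the signed edge-vertex incidence matrix, delete one column, and multiply row $e$ by
$\sqrt{w(e)}$.
Call the result $B$.
For a set $T'$ of $n-1$ edges, $\det(B_{T'})^2$ is $w(T')$ if $T'$ is a spanning tree and $0$
otherwise.
The matrix $BB_T^{-1}$ consists of an identity block and $N$.
So, for a set $R$ of $k$ tree edges, the minor of $N$ in rows $S$ and columns $R$ is
$\pm\det(B_{(T\setminus R)\cup S})/\det(B_T)$.
The Cauchy--Binet formula gives the first claim.
Summing the principal minors of $NN^T$ gives the second.
\end{proof}

The link between $D$ and the error of PCG is due to Greenbaum~\cite{Gre}.
We include the short argument.

\begin{theorem}[Greenbaum]\label{thm:gre}
If there are at most $k$ distinct preconditioned eigenvalues, then $\err_k=0$.
Otherwise, $\err_k$ is the maximum of $1/D(\Lambda)$ over sets $\Lambda$ of $k+1$ distinct
preconditioned eigenvalues.
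\end{theorem}

\begin{proof}
The squared relative error of $x_k$ is the minimum of $\sum_\lambda\nu_\lambda r(\lambda)^2$ over
polynomials $r$ of degree at most $k$ with $r(0)=1$.
Here $\nu$ is a probability distribution on the eigenvalues, and every distribution arises from
some $b$.
This gives the first claim.
Let $\ell_j$ be the Lagrange polynomials of $\Lambda$, so that $1=\sum_j\ell_j(0)r(\lambda_j)$.
For $\nu_{\lambda_j}=|\ell_j(0)|/D(\Lambda)$, the Cauchy--Schwarz inequality shows that the error is
at least $1/D(\Lambda)$.
Conversely, by Chebyshev's alternation theorem, the $r$ that minimizes $\max_\lambda|r(\lambda)|$
attains this maximum with alternating signs on some $\Lambda$.
The $\ell_j(0)$ alternate too, so the maximum equals $1/D(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:minors}, any preconditioned eigenvalues $\lambda_0<\dots<\lambda_k$ satisfy
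$\sum_{j\ge1}(\lambda_j-1)\le\sigma_1$ and $\prod_{j\ge1}(\lambda_j-1)\le\sigma_k$.
Now apply Lemma~\ref{lem:key} and Theorem~\ref{thm:gre}.
\end{proof}

In the next two proofs we write $a=\ln(2/\epsilon)$, and use that
\begin{equation}\label{eq:suffice}
y\ge\cosh(a/k)-1\quad\text{implies}\quad C_k(1+y)\ge\cosh a\ge1/\epsilon .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We may assume $\sigma_1>0$.
Let $k\ge(\sigma_1a^2/2)^{1/3}+a$ and $x=a/k<1$.
Then
\[
\frac{k}{\sigma_1}\ge\frac{x^2}{2(1-x)^3}\ge\cosh x-1,
\]
so $k$ iterations suffice by~\eqref{eq:suffice}.
This gives the second claim when $a\le\st_T(G)$.
When $a>\st_T(G)$, we have $n-1\le\st_T(G)^{1/3}a^{2/3}$, and $n-1$ iterations always suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
Whether a spanning tree has maximum weight depends only on the order of the weights.
So $T$ also maximizes their product, and every ratio $w(T')/w(T)$ is at most $1$.
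By Lemma~\ref{lem:minors} and by Hadamard's inequality, every set $S$ of $k$ edges outside $T$
satisfies
\[
\det(N_SN_S^T)\le\binom{n-1}{k}\le\Bigl(\frac{3n}{k}\Bigr)^k
\qquad\text{and}\qquad
\det(N_SN_S^T)\le\prod_{e\in S}\st_T(e).
\]
Raise these inequalities to the powers $1-p$ and $p$, multiply them, and sum over $S$.
We obtain
\[
\sigma_k\le\Bigl(\frac{3n}{k}\Bigr)^{(1-p)k}\,\frac{s_p^k}{k!}
\le\Bigl(\frac{9\,n^{1-p}s_p}{k^{2-p}}\Bigr)^k .
\]
Let $k$ be the number in the theorem, so that $\frac12\sigma_k^{-1/k}\ge a^2/k^2$.
Since $s_p\ge n-1$, we have $k\ge\min\{a,n-1\}$.
If $k\ge n-1$ there is nothing to prove.
If $k\ge a$, then $a^2/k^2\ge\cosh(a/k)-1$, and~\eqref{eq:suffice} applies.
The last claim is the case $p=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $U$ be the set of vertices of degree at least $\sqrt n$.
Since $G$ is simple, for every $U'\subseteq U$ some vertex has at least $|U'|/\sqrt n$ neighbors in
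$U'$.
The greedy covering algorithm therefore finds a nonempty set $R$ of at most $\sqrt n\ln n+1$
vertices that contains a neighbor of every vertex of $U$.
Join each vertex of $U\setminus R$ to one neighbor in $R$, and call this forest of stars $F_1$.

Contract $W=U\cup R$ to one vertex and delete loops.
The resulting graph $G'$ has at most $n^{3/2}$ edges, so~\cite{AN} supplies a spanning tree $T'$ of
it with $\st_{T'}(G')=O(n^{3/2}\log n\log\log n)$.
(Parallel edges can be avoided by subdividing every edge, and keeping in $T'$ the edges both of whose
halves are chosen.)
In $G$, the edges of $T'$ form a forest $F_2$ in which each vertex $v$ is connected to exactly one
vertex $\rho(v)$ of $W$.
Extend the forest $F_1\cup F_2$ to a spanning tree $T$.
All of this takes time $\widetilde{O}(m)$.

Given $x$, define $x'(v)=x(\rho(v))$ and $x''=x-x'$.
For $u\in W$, let $\mathrm{vol}(u)$ be the total degree of $\rho^{-1}(u)$.
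The vertex $u$ itself has degree less than $n$, and the degrees outside $W$ sum to at most $n^{3/2}$.
So at most $\sqrt n$ vertices have $\mathrm{vol}(u)>2n$.
If $x$ vanishes on these vertices and on $R$, then
\[
x'^TL_Gx'\le2\sum_{u\in W}\mathrm{vol}(u)\,x(u)^2\le4n\sum_{u\in W}x(u)^2=4n\,x^TL_{F_1}x .
\]
The vector $x''$ vanishes on $W$, so we may regard it as a vector on $G'$.
As in~\cite{SW}, the trace formula shows that at most $\st_{T'}(G')/n$ eigenvalues of
$L_{G'}L_{T'}^\dagger$ exceed $n$.
Imposing that many further linear conditions on $x$ therefore ensures
\[
x''^TL_Gx''=x''^TL_{G'}x''\le n\,x''^TL_{T'}x''=n\,x^TL_{F_2}x .
\]
Under all these conditions, $x^TL_Gx\le2x'^TL_Gx'+2x''^TL_Gx''\le8n\,x^TL_Tx$.
By the Courant--Fischer theorem, only $O(\sqrt n\log n\log\log n)$ preconditioned eigenvalues exceed
$8n$.

We finish as in~\cite{AL}.
A shifted Chebyshev polynomial of degree $O(\sqrt n\ln(1/\epsilon))$ equals $1$ at $0$ and is at
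most $\epsilon$ in absolute value on $[1,8n]$.
Multiply it by $1-\lambda/\lambda_i$ for each eigenvalue $\lambda_i>8n$.
The product is at most $\epsilon$ in absolute value at every preconditioned eigenvalue.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Three families of examples show how little room remains in Theorem~\ref{thm:rate},
Corollary~\ref{cor:time} and Theorem~\ref{thm:mst}.
We set $\epsilon_0=\exp(-140)$, and make no attempt to optimize this constant.

\begin{theorem}\label{thm:sharp}
For every $\sigma>0$ and $k\ge1$, there is a weighted graph whose minimum-stretch spanning tree has
$\sigma_1=\sigma$ and $\err_k=1/C_k(1+(k+1)/\sigma)$.
\end{theorem}

Let $k^*$ be the least $k$ with $C_k(1+k/\sigma)\ge1/\epsilon$.
By Theorem~\ref{thm:rate}, every tree with $\sigma_1=\sigma$ needs at most $k^*$ iterations.
For $k=k^*-2\ge1$ we have $C_k(1+(k+1)/\sigma)\le C_{k+1}(1+(k+1)/\sigma)<1/\epsilon$.
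So the worst-case number of iterations is $k^*-1$ or $k^*$.

\begin{theorem}\label{thm:every}
If $\exp(-m)\le\epsilon\le\epsilon_0$, then there is a simple weighted planar graph with at most $m$
edges in which every spanning tree needs $\Omega(m^{1/3}\ln^{2/3}(1/\epsilon))$ iterations.
\end{theorem}

Corollary~\ref{cor:time} and the trees of~\cite{Haj} match this up to a factor
$O((\log n)^{1/3})$.
We do not determine whether that factor is necessary.

\begin{theorem}\label{thm:mstlower}
If $5\le n\le m\le n^2$ and $\epsilon\le\epsilon_0$, then there is a simple weighted graph with at
most $n$ vertices and $m$ edges whose unique maximum-weight spanning tree needs
$\Omega(\min\{n,(mn)^{1/4}\ln^{1/2}(1/\epsilon)\})$ iterations.
\end{theorem}

The last two examples have eigenvalues close to a sequence of squares.
The following lemma says how close is enough.

\begin{lemma}\label{lem:squares}
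Let $\alpha\ge1$, $k\ge1$, and $\lambda_j=1+j^2/\alpha^2$ for $0\le j\le k$.
Let $\Lambda'=\{\lambda_0',\dots,\lambda_k'\}$ consist of distinct positive numbers such that, for
every $j$,
\[
\prod_{l\ne j}\frac{\lambda_l'}{\lambda_l}\cdot
\frac{|\lambda_l-\lambda_j|}{|\lambda_l'-\lambda_j'|}\le K\exp\Bigl(\frac{j^2}{2k}\Bigr).
\]
Then $D(\Lambda')\le K\exp(\pi\alpha)$.
\end{lemma}

\begin{proof}
The product $\prod_{l\ne j}|l^2-j^2|$ equals $(k+j)!\,(k-j)!/2$ for $j\ge1$ and $(k!)^2$ for $j=0$.
Hence
\[
\prod_{l\ne j}\frac{\lambda_l}{|\lambda_l-\lambda_j|}
\le\frac{2}{\lambda_j}\cdot\frac{(k!)^2}{(k+j)!\,(k-j)!}\cdot
\prod_{l=1}^k\Bigl(1+\frac{\alpha^2}{l^2}\Bigr).
\]
The middle factor is $\prod_{i=1}^j(1-j/(k+i))\le\exp(-j^2/(2k))$.
For the last factor we use Euler's product
\begin{equation}\label{eq:euler}
\prod_{l\ge1}\Bigl(1+\frac{x^2}{l^2}\Bigr)=\frac{\sinh\pi x}{\pi x}\le\frac{\exp(\pi x)}{2\pi x}.
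\end{equation}
Multiply by the hypothesis and sum over $j$, noting that
$\sum_j2/\lambda_j\le2+\pi\alpha\le2\pi\alpha$.
\end{proof}

The first two examples are \emph{bouquets}: unions of cycles that share one vertex and are otherwise
disjoint.
A spanning tree of a bouquet omits one edge from each cycle, and the rows of $N$ have disjoint
supports.
A cycle $C$ with omitted edge $e$ therefore contributes the eigenvalue
\begin{equation}\label{eq:cycle}
1+\st_T(e)=w(e)\sum_{f\in C}1/w(f),
\end{equation}
and all other preconditioned eigenvalues equal $1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $u=2\sigma/(k+1)$ and $y_j=u\sin^2(j\pi/(2k))$, so that $\sum_{j=0}^ky_j=\sigma$.
Form a bouquet whose $j$th cycle, for $1\le j\le k$, has one edge of weight $1$ and
$h_j=\lceil y_j\rceil+1$ edges of weight $h_j/y_j$.
By~\eqref{eq:cycle}, the minimum-stretch tree omits the edges of weight $1$.
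It has $\sigma_1=\sigma$, and its distinct eigenvalues are $1+y_0,\dots,1+y_k$.
The polynomial $C_k(1-2(\lambda-1)/u)$ equals $(-1)^j$ at $\lambda=1+y_j$.
So $D(\Lambda)=C_k(1+2/u)$, and Theorem~\ref{thm:gre} gives the result.
\end{proof}

In the remaining proofs, $\alpha=\ln(1/\epsilon)/140\ge1$ and $\lambda_j=1+j^2/\alpha^2$.
By Theorem~\ref{thm:gre}, a tree needs more than $k$ iterations if some set $\Lambda'$ of $k+1$ of
its eigenvalues has $D(\Lambda')<\exp(140\alpha)$.
Every tree needs at least one iteration, so we may assume that the $k$ we choose is positive.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $k=\lfloor(m\alpha^2)^{1/3}/20\rfloor$.
For $0\le j\le k$, write $\lambda_j=2i_j+r_j$ with $i_j$ an integer and $0\le r_j<2$, and put
\[
h_j=2i_j+4,\qquad z_j=\frac{1+r_j}{4},\qquad
A_j=h_j+z_j,\qquad B_j=h_j-\frac{h_jz_j}{h_j+2z_j}.
\]
Form a bouquet whose $j$th cycle has $h_j/2$ edges of weight $A_j$ and $h_j/2$ of weight $B_j$.
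As $\alpha\le m$, it has at most $\sum_j(\lambda_j+4)\le10k+k^3/\alpha^2\le m$ edges.
Since $1/A_j+1/B_j=2/h_j$, the reciprocals of the weights on each cycle sum to $1$.
By~\eqref{eq:cycle}, every spanning tree thus has an eigenvalue $\lambda_j'\in\{A_j,B_j\}$ for each
$j$.
Note that $A_j-h_j\in[1/4,3/4)$ and $h_j-B_j\in(0,3/4)$, so $\lambda_j\le\lambda_j'\le\lambda_j+5$.

For $l\ne j$, let $\Delta=|\lambda_l-\lambda_j|$ and $\Delta'=|\lambda_l'-\lambda_j'|$.
Suppose that $h_l=h_j$, and that both eigenvalues are $A$'s or both are $B$'s.
Then $\Delta'\ge\Delta/8$, because $hz/(h+2z)$ has derivative at least $1/2$ in $z$ for $h\ge4$ and
$0\le z\le3/4$.
In every other case $\Delta'\ge1/4$.
So $\Delta'\ge\Delta/40$ when $\Delta\le10$.
When $\Delta>10$ we use $\Delta'\ge\Delta-5$.
Either way,
\[
\frac{\Delta}{\Delta'}\le1+\frac{400}{\Delta}\le1+\frac{400\alpha^2}{(l-j)^2}.
\]
By~\eqref{eq:euler}, the product of these ratios over $l\ne j$ is at most $\exp(40\pi\alpha)$.
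Similarly,
\[
\prod_{l\ne j}\frac{\lambda_l'}{\lambda_l}
\le6\prod_{l\ge1}\Bigl(1+\frac{5\alpha^2}{l^2}\Bigr)\le6\exp(\sqrt5\,\pi\alpha).
\]
Lemma~\ref{lem:squares} now gives $D(\Lambda')\le6\exp((41+\sqrt5)\pi\alpha)<\exp(140\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mstlower}]
Let
\[
h=\lfloor n/5\rfloor,\qquad d=\min\{h,\lfloor m/n\rfloor\},\qquad
k=\min\bigl\{h,\lfloor(\alpha h\sqrt d)^{1/2}/12\rfloor\bigr\}.
\]
As $h^2d=\Omega(mn)$, it suffices to show that $k$ iterations are not enough.

We build $T$ by attaching to a root a path of $h$ edges of weight $1$, and $d$ leaves, called hubs, by
edges of weight $w_0\ge1$.
For each $1\le j\le k$ with $j^2/\alpha^2<d/2$, we also attach a leaf $u_j$ to the root by an edge of
weight $1$.
To obtain $G$, join every hub to each non-root vertex of the path with weight $1/2$, and to each
$u_j$ with weight $j^2/(\alpha^2d)$.
This graph has at most $3h+1\le n$ vertices and $3h+2hd\le m$ edges.
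The added edges have weight at most $1/2$, so $T$ is its unique maximum-weight spanning tree.

As $w_0\to\infty$, the columns of $N$ belonging to the hubs tend to zero.
In the limit, the hubs contribute the eigenvalue $\lambda_0=1$, and $u_j$ contributes $\lambda_j$.
The Laplacian of the path, with the row and column of the root removed, has eigenvalues
$4\sin^2\phi_i$, where $\phi_i=(2i-1)\pi/(4h+2)$ and $1\le i\le h$.
So the path contributes the eigenvalues $1+\beta^2/\sin^2\phi_i$, with $\beta=\sqrt{d/8}$.
By continuity, it suffices to find $\Lambda'$ among these limiting eigenvalues.

We choose $\lambda_j'=1+(j-\eta_j)^2/\alpha^2$ with $0\le\eta_j\le j^2/(24k^2)$.
If $j^2/\alpha^2<d/2$, we can take $\eta_j=0$.
Otherwise $\theta=j/\alpha$ satisfies $\beta/\theta\le1/2\le\sin\phi_h$.
Take the least $i$ with $\sin\phi_i\ge\beta/\theta$, and let $\theta'=\beta/\sin\phi_i\le\theta$.
Then $\sin\phi_i\le\beta/\theta+2/h$, and so
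\[
\eta_j=\alpha(\theta-\theta')\le\frac{2\alpha\theta^2}{h\beta}
\le\frac{6j^2}{\alpha h\sqrt d}\le\frac{j^2}{24k^2}.
\]

Fix $j$, and for $l\ne j$ put $\xi_l=(\eta_l+\eta_j)/|l-j|\le1/12$.
Factoring the difference of squares gives
\[
\frac{|\lambda_l'-\lambda_j'|}{|\lambda_l-\lambda_j|}\ge(1-\xi_l)^2\ge\exp(-4\xi_l).
\]
Using $l^2\le2j^2+2(l-j)^2$, we find
\[
4\sum_{l\ne j}\xi_l\le\frac1{6k^2}\sum_{l\ne j}\Bigl(\frac{3j^2}{|l-j|}+2|l-j|\Bigr)
\le\frac{j^2}{2k}+\frac13 .
\]
Since $\lambda_l'\le\lambda_l$, Lemma~\ref{lem:squares} gives
$D(\Lambda')\le\exp(\pi\alpha+1/3)<\exp(140\alpha)$.
\end{proof}

\end{document}
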